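Claude

*Autonomous unpublished manuscript*

*Article*

# Sharp Consistency Thresholds for Maximum Likelihood in the Functional Linear Mixed Model with Sparse Longitudinal Data

**Abstract:** The Functional Linear Mixed Model (FLMM) expands $N$ curves in $p$ basis functions and estimates the unstructured covariance matrix of the coefficients. Ran and Yang asked when its four estimates (mean, covariance, individual trajectories and error variance) are consistent for sparse longitudinal data. We answer this question for unpenalized Gaussian maximum likelihood, with a fixed bound on the fitted mean and a positive variance floor below the true error variance. We assume a bounded number of random visits per subject, finite fourth moments, curves with one square-integrable derivative, and a mean basis of suitable size. Let $p\to\infty$ with $p=o(N)$, and use cosines or equally spaced B-splines of even order $\kappa$. Then the mean and covariance estimates are consistent in measure, and the predicted trajectories approach the oracle best linear predictors in measure, even if the model has far more parameters than observations. The error variance estimate is consistent if and only if $p=o(N^{1/3})$ for cosines, and if and only if $p=o(N^{1/3+1/(6\kappa)})$ for splines. For cubic splines the threshold is $N^{3/8}$. If $p$ grows faster than the threshold, the estimate equals the floor with probability tending to one. A data-driven floor makes all four estimates consistent throughout the range $p=o(N)$.

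**Keywords:** functional linear mixed model; sparse longitudinal data; maximum likelihood; variance components; phase transition

**MSC:** 62G20; 62J10; 62R10

## 1. Introduction

In many longitudinal studies, each subject is measured a few times, at irregular moments and with error. No single record determines the underlying curve, so information must be pooled across subjects. Four quantities are of interest: the mean function, the covariance function, the individual trajectories and the error variance.

Functional Principal Components Analysis (FPCA) estimates them by smoothing empirical moments, and its theory is well developed [1–4]. The Functional Linear Mixed Model (FLMM) of Shi et al. [5] and Rice and Wu [6] instead represents each curve by $p$ basis functions with random coefficients. It estimates their unstructured covariance matrix $\Gamma$ by likelihood, and needs neither a bandwidth nor a rank.

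Ran and Yang [7] studied FLMM for large balanced data. They argued that the choice of $p$ matters little, because the estimate of $\Gamma$ regulates the fit, and they reported similar performance for cosines and B-splines. For sparse unbalanced data, they left open whether the four estimates are consistent at all, and under what conditions. A parameter count suggests the condition $p=o(N^{1/2})$, since $\Gamma$ has about $p^2/2$ free entries and there are $O(N)$ observations.

In this paper, we show that this count is wrong for all four estimates. For the maximum likelihood estimator of Section 3.1, under the assumptions of Section 3.2 (which include $p\to\infty$ and $p=o(N)$), the answer is as follows.

| Estimate | Cosine basis | Cubic B-splines |
|---|---|---|
| Mean, covariance, trajectories (in measure) | always consistent | always consistent |
| Error variance | consistent iff $p=o(N^{1/3})$ | consistent iff $p=o(N^{3/8})$ |

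The one scalar parameter is thus the first to fail, and it fails while the number of covariance parameters is still $o(N)$. Beyond the threshold, the likelihood assigns as much measurement error to the random curves as the floor allows. The predicted curves are then pulled toward the noisy observations, yet they stay close to the oracle predictors outside a set of times of vanishing measure.

Section 2 introduces the model and reviews related work. Section 3 gives the estimator, the assumptions and the theorems. Section 4 contains a discussion, and Appendix A contains the proofs.

## 2. Preliminary

### 2.1. Settings

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated inner product, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the norm of $L^2[0,1]$. Total variation on $[0,1]$ is denoted by $\mathrm{TV}$, and $a\wedge b=\min(a,b)$. The constants in $\lesssim$ and $\asymp$ do not depend on $N$, on the dimensions of the bases or on the candidate parameter.

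### 2.2. Functional Data Model

We observe
$$
Y_{ij}=X_i(t_{ij})+\varepsilon_{ij},\qquad 1\le i\le N,\quad 1\le j\le T_i. \tag{1}
$$
The curves $X_i$ on $[0,1]$ have mean $\mu(t)$ and covariance $C(s,t)$, and the errors have variance $\sigma^2$. Put $\theta_0=(\mu,C,\sigma^2)$ and $Y_i=(Y_{i1},\dots,Y_{iT_i})^\top$.

### 2.3. Methodology of FLMM

Let $\Psi_p(t)$ be a vector of $p$ bounded measurable functions, with span $\mathcal S_p$. As in [7], the mean has its own space $\mathcal S_q$, spanned by $q$ such functions. Both spaces are nonrandom and may depend on $N$. A candidate parameter is $\theta=(m,K,v)$, where
$$
m\in\mathcal S_q,\qquad K(s,t)=\Psi_p(s)^\top\Gamma\,\Psi_p(t),\quad \Gamma\succeq0,\qquad v>0. \tag{2}
$$
It assigns to $Y_i$ the mean $m_i=(m(t_{ij}))_j$ and the covariance matrix $\Sigma_i=(K(t_{ij},t_{ik}))_{j,k}+vI$. The corresponding Best Linear Unbiased Predictor (BLUP) is
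$$
X_i^\theta(t)=m(t)+\big(K(t,t_{i1}),\dots,K(t,t_{iT_i})\big)\Sigma_i^{-1}(Y_i-m_i). \tag{3}
$$
A bounded number of noisy values does not determine a curve. The target of trajectory prediction is therefore the oracle BLUP $\tilde X_i=X_i^{\theta_0}$.

### 2.4. Comparison with Earlier Results

The closest likelihood theory concerns the reduced-rank model of James et al. [8]. For fixed rank and Gaussian data, Paul and Peng [9] obtained a consistent solution when $p=o(\sqrt{N/\log N})$. He et al. [10] obtained optimal rates for penalized splines, again with fixed rank. These tuned estimators have faster rates than the bound in Theorem 1 below, but their theory does not cover unrestricted rank. We know of no earlier consistency threshold for the error variance in FLMM.

Slawski et al. [11] showed that positive semidefiniteness can replace a penalty in least squares trace regression. Theorem 1 establishes this effect for a nonconvex likelihood with unknown error variance. Its proof uses the fact that convex hulls preserve Rademacher complexity, as was done for the max-norm in [12] and for mixture densities in [13]. Harmless interpolation and self-induced regularization are known in overparameterized regression [14,15], and Theorem 3 describes a related effect.

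## 3. Estimation for Sparse Unbalanced Longitudinal Data

### 3.1. Estimating Procedure

Fix $b<\infty$ and $v_0>0$. Let $\Theta_N$ be the set of parameters (2) with $\sup_t|m(t)|\le b$ and $v\ge v_0$. Neither the rank nor the size of $\Gamma$ is restricted. Define
$$
\ell_i(\theta)=\log\det\Sigma_i+(Y_i-m_i)^\top\Sigma_i^{-1}(Y_i-m_i),\qquad L_N(\theta)=\frac1N\sum_{i=1}^N\ell_i(\theta). \tag{4}
$$
Let $\hat\theta=(\hat\mu,\hat C,\hat\sigma^2)$ be any measurable minimizer of $L_N$ over $\Theta_N$, and put $\hat X_i=X_i^{\hat\theta}$.

The Laplace approximation is exact for a Gaussian working model. Thus (4) is also the Laplace marginal likelihood criterion, with one determinant for each subject. The variant in [7, Equation (22)], in which the Laplace determinant appears only once, is not studied here.

A minimizer exists. Indeed, $\Gamma$ can be compressed to the span of the observed vectors $\Psi_p(t_{ij})$ without changing $L_N$. The sublevel sets are then compact, because
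$$
\ell_i(\theta)\ge\log\max_j(\Sigma_i)_{jj}+(T_i-1)\log v_0. \tag{5}
$$

Some floor is needed. For example, take the cosine basis with $p\ge2\max_iT_i$, and suppose $T_1\ge2$. Choose $a\ne0$ orthogonal to $Y_1$, and let $\Gamma$ project onto the orthogonal complement of $\sum_ja_j\Psi_p(t_{1j})$. With $m=0$ and $v\downarrow0$, we have $\ell_1\to-\infty$, while the other terms stay bounded.

### 3.2. Regularity Assumptions

The distributions below do not depend on $N$. Gaussianity is not assumed.

**Assumption 1** (Sparse design). *The $T_i$ are independent and identically distributed (IID), with $1\le T_i\le\bar T<\infty$ and $P(T_i\ge2)>0$. The $t_{ij}$ are IID with a density on $[0,1]$ bounded away from zero and infinity. The families $\{T_i\}$, $\{t_{ij}\}$, $\{X_i\}$ and $\{\varepsilon_{ij}\}$ are mutually independent.*

**Assumption 2** (Curves and errors). *The $X_i$ are IID and absolutely continuous, with $E\|X_i'\|_2^2<\infty$ and $\sup_tEX_i(t)^4<\infty$. The errors are IID with mean zero and finite fourth moment. Moreover, $b>\sup_t|\mu(t)|$ and $v_0<\sigma^2$.*

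We measure estimation and prediction errors by
$$
\begin{aligned}
d^2(\theta)&=\|m-\mu\|_2^2+\iint\big[(K-C)^2\wedge1\big]+\int\big[\{K(t,t)+v-C(t,t)-\sigma^2\}^2\wedge1\big]dt,\\
\mathcal E_N(\theta)&=\frac1N\sum_{i=1}^N\int\big[\{X_i^\theta(t)-\tilde X_i(t)\}^2\wedge1\big]dt.
\end{aligned} \tag{6}
$$
These losses describe convergence in measure. The last term of $d^2$ concerns the total variance of an observation.

**Assumption 3** (Approximation). *For all large $N$, there is $\theta^*=(m^*,K^*,\sigma^2)\in\Theta_N$ with $\sup_tK^*(t,t)\lesssim1$ and $d(\theta^*)\le a_N$, where $0<a_N\to0$.*

**Definition 1** (Standard bases). *The standard bases are the cosine basis $1,\sqrt2\cos(\pi t),\dots,\sqrt2\cos((p-1)\pi t)$, and the B-spline bases of fixed even order $\kappa$ (degree $\kappa-1$) with equally spaced simple interior knots. Put $\alpha=0$ for cosines and $\alpha=1/\kappa$ for splines.*

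**Assumption 4** (Standard bases and dimensions). *Both spaces are spanned by standard bases, and $\alpha$ refers to $\mathcal S_p$. Moreover, $p\to\infty$, $p=o(N)$ and $p\le q=O(p+\sqrt N)$.*

Lemma A5 shows that Assumptions 2 and 4 imply Assumption 3 with $a_N\asymp1/p$.

### 3.3. Large Sample Property

**Theorem 1.** *Suppose Assumptions 1–3 hold and $p+q=o(N)$. Then, for arbitrary bases,*
$$
d^2(\hat\theta)+\mathcal E_N(\hat\theta)=O_P\Big(\sqrt{p/N}+q/N+a_N^2\Big).
$$

If $\hat C$ is clipped to a fixed interval containing the range of $C$, the same bound holds for its ordinary squared $L^2$ error.

The range $p=o(N)$ cannot be enlarged in a statement about all minimizers. For B-splines with $p\gtrsim N$, each basis function has probability bounded away from zero of having no observation in its support. The number of such functions has variance $O(N)$ by the Efron–Stein inequality. Hence their supports cover a set of measure bounded away from zero, with probability tending to one. If $g$ is their sum, adding a large multiple of $g(s)g(t)$ to $\hat C$ gives an inconsistent minimizer.

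The next theorem is our main result.

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold, and put*
$$
p_*=N^{1/3+\alpha/6}.
$$
*Then $d(\hat\theta)$ and $\mathcal E_N(\hat\theta)$ tend to zero in probability, and the following statements hold.*

*(i) If $p/p_*\to0$, then $\hat\sigma^2\to\sigma^2$ in probability.*

*(ii) If $\liminf p/p_*>0$, then $\lim_{\eta\downarrow0}\limsup_{N\to\infty}P(\hat\sigma^2>\sigma^2-\eta)=0$.*

*(iii) If $p/p_*\to\infty$, then $P(\hat\sigma^2=v_0)\to1$.*

*In particular, $\hat\sigma^2$ is consistent if and only if $p=o(p_*)$.*

The threshold is $N^{1/3}$ for cosines, $N^{3/8}$ for cubic splines and $N^{5/12}$ for linear splines. It applies to every distribution satisfying the assumptions, including a Gaussian random intercept model, for which FLMM is correctly specified.

The following heuristic, which is not used in the proofs, explains the exponents. Suppose the random effects imitate white noise with $n$ frequencies. This costs order $N/n$ in log-likelihood, because that many pairs of visits lie within distance $1/n$. Adapting the imitation to the sample gains order $\sqrt{Nn}$, which dominates when $n^3\gg N$. Cosines allow $n\asymp p$. With splines, the fitted variance also oscillates between knots with amplitude $(n/p)^\kappa$, at an extra cost $N(n/p)^{2\kappa}$. Balancing the two costs gives $n\asymp p^{2/(2+\alpha)}$.

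**Theorem 3.** *Under the conditions of Theorem 1,*
$$
\frac1N\sum_{i=1}^N\sum_{j=1}^{T_i}\Big[Y_{ij}-\hat X_i(t_{ij})-\frac{\hat\sigma^2}{\sigma^2}\{Y_{ij}-\tilde X_i(t_{ij})\}\Big]^2=o_P(1).
$$

In regime (iii) of Theorem 2, the residuals are therefore asymptotically the oracle residuals multiplied by $v_0/\sigma^2$. With a small floor, the fitted curves nearly interpolate the data, although $\mathcal E_N(\hat\theta)\to0$ in probability. By (6), the diagonal $\hat C(t,t)$ converges in measure to $C(t,t)+\sigma^2-v_0$.

### 3.4. Tuning Parameter Selection

The failure can be removed by choosing the floor from the data. Let $\tilde\sigma^2$ be the larger of $v_0$ and the average of $(Y_{i1}-Y_{i2})^2/2$ over subjects with $T_i\ge2$ and $|t_{i1}-t_{i2}|\le N^{-1/2}$. An empty average is set to zero. Let $\check\theta=(\check\mu,\check C,\check\sigma^2)$ minimize $L_N$ over $\Theta_N\cap\{v\ge\tilde\sigma^2\}$.

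**Theorem 4.** *Under the conditions of Theorem 1, $d(\check\theta)$, $\mathcal E_N(\check\theta)$ and $\check\sigma^2-\sigma^2$ all tend to zero in probability.*

## 4. Discussion

For maximum likelihood with sparse data, the insensitivity to $p$ proposed in [7] holds, in the sense of consistency in measure, for three of the four estimates. It fails for the division of total variance between curves and errors. The threshold for this failure depends on the basis, and an estimated floor removes it.

The rate in Theorem 1 is not claimed to be minimax. Our results are asymptotic, and we report no numerical study. We have not treated restricted maximum likelihood, growing $T_i$, discrete responses, or the threshold for splines of odd order.

## Appendix A. Proofs of Theorems

### Appendix A.1. Lemmas

Assumptions 1 and 2 hold throughout. Give each subject IID times $t_{i0},\dots,t_{i\bar T}$, of which only $t_{i1},\dots,t_{iT_i}$ carry responses. The *design* consists of all these times and all $T_i$. Let $\mu_i$ and $\Sigma_i^0$ be the true conditional mean and covariance of $Y_i$, and put
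$$
F_i=1+|Y_i|^2,\qquad \delta_i^2(\theta)=1\wedge\big(|m_i-\mu_i|^2+|\Sigma_i-\Sigma_i^0|^2\big),\qquad D_N^2(\theta)=\frac1N\sum_iF_i\delta_i^2(\theta).
$$
The assumptions give
$$
E(F_i^2\mid\text{design})\lesssim1,\qquad E\delta_i^2(\theta)\asymp EF_i\delta_i^2(\theta)\asymp d^2(\theta). \tag{A1}
$$

The symbols $e_i$ and $e_{ik}$ denote independent random signs. A class of functions bounded by 2 has *size* $P\ge1$ if its log covering number at radius $\epsilon\in(0,2]$ in $L^2(Q)$ is $\lesssim P/\epsilon$, uniformly over probability measures $Q$. The first lemma collects published results.

**Lemma A1.**

*(a) The class $\{\operatorname{erf}(h/\sqrt2):h\in\mathcal S_p\}$ has size $p$, and $\mathcal G(P)=\{g:|g|\le1,\ \mathrm{TV}(g)\le P\}$ has size $P$* [16, Theorems 2.6.7 and 2.7.5, Lemmas 2.6.15 and 2.6.18]. *The same sizes follow for the products $g(s)g(t)$ and for differences of two such products.*

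*(b) If $\mathcal H$ has size $P$, then Dudley's bound* [16, Corollary 2.2.8] *gives, for fixed $w_i$ and $x_i$,*
$$
E\sup_{h\in\mathcal H}\Big|\sum_ie_iw_ih(x_i)\Big|\lesssim\Big(P\sum_iw_i^2\Big)^{1/2}.
$$

*(c) If $\mathcal H$ has size $P$, the $x_i$ are IID and $\sup_hEh(x_1)^2\lesssim\tau^2\le1$, then* [17, Theorem 2.1]
$$
E\sup_{h\in\mathcal H}\Big|\sum_{i\le N}e_ih(x_i)\Big|\lesssim\sqrt{NP\tau}+P/\tau.
$$

*(d) If $|\varphi_i(\theta)-\varphi_i(\theta')|\le|z_i(\theta)-z_i(\theta')|$ for vector-valued maps $z_i$, then* [18]
$$
E\sup_\theta\sum_ie_i\varphi_i(\theta)\le\sqrt2\,E\sup_\theta\sum_{i,k}e_{ik}z_{ik}(\theta).
$$

*(e) Let $Z_i$ be independent centered $n\times n$ matrices with $\|Z_i\|\le M$. If $\sum EZ_iZ_i^\top$ and $\sum EZ_i^\top Z_i$ have norm at most $w$, then $\|\sum Z_i\|=O_P(\sqrt{w\log 2n}+M\log 2n)$* [19, Theorem 1.6].

For a kernel $K$ of the form (2), let $Z_K$ be the centered Gaussian process with covariance $K$ and paths in $\mathcal S_p$. Put $g_K=\operatorname{erf}(Z_K/\sqrt2)$. We have $\operatorname{erf}(x/\sqrt2)=E\operatorname{sign}(x+\zeta)$ for standard normal $\zeta$, so Sheppard's arcsine formula gives, also when $s=t$,
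$$
W_K(s,t):=Eg_K(s)g_K(t)=\frac2\pi\arcsin\frac{K(s,t)}{\sqrt{(1+K(s,s))(1+K(t,t))}}. \tag{A2}
$$
Define $W_C$ by the last expression. The *roughness* of $K$ and the *complexity* of a set $\mathcal K$ of kernels are
$$
R(K)=\{E\,\mathrm{TV}(g_K)^2\}^{1/2},\qquad
\mathfrak R(\mathcal K)=\max_{0\le j,k\le\bar T}E\sup_{K\in\mathcal K}\Big|\frac1N\sum_ie_iF_iW_K(t_{ij},t_{ik})\Big|.
$$

**Lemma A2.** *Let $\mathcal K=\mathcal K_N$ be a set of kernels of the form (2).*

*(a) We always have $\mathfrak R(\mathcal K)\lesssim\sqrt{p/N}$.*

*(b) If $R(K)\le P$ on $\mathcal K$, where $P\ge1$, then $\mathfrak R(\mathcal K)\lesssim\sqrt{P/N}$.*

*(c) Suppose in addition that $P\to\infty$, $P=o(N)$ and*
$$
\sup_{K\in\mathcal K}\Big\{\iint|W_K-W_C|+\int|W_K(t,t)-W_C(t,t)|\,dt\Big\}\to0.
$$
*Then $\mathfrak R(\mathcal K)=o(\sqrt{P/N})$.*

**Proof of Lemma A2.** By (A2), $W_K$ is an average of products $g(s)g(t)$, with $g$ in the first class of Lemma A1(a). Thus (a) follows from Lemma A1(b) and (A1).

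For (b), put $\lambda=1+\mathrm{TV}(g_K)/P$. Then $g_K/\lambda\in\mathcal G(P)$ and $E\lambda^2\le4$. The supremum over $\mathcal K$ is therefore at most four times the supremum over products from $\mathcal G(P)$, and Lemma A1(b) applies.

For (c), fix $\tau\in(0,1)$. Let $\Pi$ average a function over each of $J$ equal subintervals $I$ of $[0,1]$. Then
$$
E\|g_K-\Pi g_K\|_2^2=\int W_K(t,t)\,dt-J\sum_I\iint_{I\times I}W_K.
$$
Since $W_C$ is continuous, we can fix $J$ so that this is at most $\tau^2$ on $\mathcal K$ for all large $N$. Add $\|g_K-\Pi g_K\|_2/\tau$ to $\lambda$. At the cost of a factor 9, it then suffices to consider products from $\{g\in\mathcal G(P):\|g-\Pi g\|_2\le\tau\}$.

Fix $M$. The weights $F_i1\{F_i>M\}$ are handled by Lemma A1(b). The expected supremum over signs is convex in the weights, so the weights $F_i1\{F_i\le M\}$ can be replaced by $M$. Now write
$$
g(s)g(t)=\Pi g(s)\,\Pi g(t)+h(s,t).
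$$
The first term is bounded by one and constant on $J^2$ squares, so it contributes at most $MJ^2/\sqrt N$. Since $\Pi$ maps $\mathcal G(P)$ into itself, the remainders $h$ form a class of size $P$. Their second moments are $\lesssim\tau^2$, also when $j=k$. Lemma A1(c) yields
$$
\limsup_N\sqrt{N/P}\;\mathfrak R(\mathcal K)\lesssim\big(EF_1^21\{F_1>M\}\big)^{1/2}+M\sqrt\tau.
$$
Let $\tau\to0$ and then $M\to\infty$. □

**Lemma A3.** *Suppose Assumption 3 holds. Let $\Theta'\subset\Theta_N$ be nonrandom and nonempty, with $d\le r$ on $\Theta'$, and let $\mathcal K'$ be its set of kernels. There is a random variable $U\ge0$ with*
$$
EU\lesssim\mathfrak R(\mathcal K')+r\sqrt{q/N}+N^{-1/2}
$$
*such that, for all $\theta\in\Theta'$,*
$$
d^2(\theta)+D_N^2(\theta)+\mathcal E_N(\theta)\lesssim\{L_N(\theta)-L_N(\theta^*)\}_++a_N^2+U. \tag{A3}
$$

**Proof of Lemma A3.** *Step 1: truncation of the likelihood.* Put $u_i=\max_j(\Sigma_i)_{jj}$. Choose a constant $c_0$ with $c_0\ge1+E(\ell_i(\theta_0)\mid\text{design})$ for every design. By (5), there is a constant $B>1+\sigma^2+\sup_tC(t,t)$ such that $\ell_i(\theta)\ge c_0$ whenever $u_i\ge B$. Put
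$$
\chi_i=1\wedge(B+1-u_i)_+,\qquad \psi_i(\theta)=\chi_i\ell_i(\theta)+(1-\chi_i)c_0-\ell_i(\theta_0).
$$
The conditional mean of $\ell_i(\theta)-\ell_i(\theta_0)$ is twice the Kullback–Leibler divergence between $\mathcal N(\mu_i,\Sigma_i^0)$ and $\mathcal N(m_i,\Sigma_i)$. For bounded $u_i$, it is comparable to $\delta_i^2$. Hence
$$
\psi_i(\theta)\le\ell_i(\theta)-\ell_i(\theta_0),\qquad E\psi_i(\theta)\gtrsim d^2(\theta). \tag{A4}
$$
Similarly, $L_N(\theta^*)-L_N(\theta_0)$ has mean $O(a_N^2)$. Its variance is $O(1/N)$ by (A1).

*Step 2: uniform deviations.* Let $\varphi_i$ be either $\psi_i$ or $F_i\delta_i^2$. Then $|\varphi_i|\lesssim F_i$. On $\{u_i\le B+2\}$, it is Lipschitz in $(m_i,\Sigma_i)$ with constant $O(F_i)$. On $\{u_i\ge B+1\}$, it does not depend on $\theta$. We claim that it is globally Lipschitz, with constant $O(F_i)$, in
$$
z_i(\theta)=\Big((m(t_{ij}))_j,\ (W_K(t_{ij},t_{ik}))_{j,k},\ 1/v\Big),\qquad 0\le j,k\le\bar T.
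$$
Compare two parameters. If both have $u_i\le B+2$, then (A2) has a Lipschitz inverse: with $x_{jk}=\sin\{\pi W_K(t_{ij},t_{ik})/2\}$,
$$
K(t_{ij},t_{ik})=x_{jk}\{(1-x_{jj})(1-x_{kk})\}^{-1/2}.
$$
If both have $u_i\ge B+1$, the two values of $\varphi_i$ agree. In the remaining case, either $v$ or some $K(t_{ij},t_{ij})$ increases by at least $1/2$ from a value at most $B+1$. The two vectors $z_i$ are then at least a fixed distance apart. This proves the claim.

Subtract the value of $\varphi_i$ at a fixed $\theta'=(m',K',v')\in\Theta'$, symmetrize, and apply Lemma A1(d) conditionally on the sample. This gives
$$
E\sup_{\Theta'}\Big|\frac1N\sum_i(\varphi_i-E\varphi_i)\Big|\lesssim\mathfrak R(\mathcal K')+r\sqrt{q/N}+N^{-1/2}. \tag{A5}
$$
Here the fixed parameter and the coordinate $1/v$ contribute $O(N^{-1/2})$. For the mean coordinates, expand $m-m'$ in an orthonormal basis of $\mathcal S_q$, and use $\|m-m'\|_2\le2r$, the Cauchy–Schwarz inequality and (A1). Step 1 and (A5) prove the bound on $d^2$.

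*Step 3: prediction.* Define $\delta_i^+$ like $\delta_i$, with $t_{i0}$ appended to the visit times. Step 2 applies to $F_i(\delta_i^+)^2$, with $u_i$ computed from the enlarged matrix. The expectation of this function is $O(d^2)$. Moreover, $\delta_i\le\delta_i^+$ and
$$
\{X_i^\theta(t_{i0})-\tilde X_i(t_{i0})\}^2\wedge1\lesssim F_i(\delta_i^+)^2.
$$
This is trivial if $\delta_i^+=1$. Otherwise the parameters in (3) lie in a fixed compact set, on which (3) has Lipschitz constant $O(\sqrt{F_i})$. Average over the times $t_{i0}$, whose density is bounded below. We obtain $D_N^2+\mathcal E_N\lesssim d^2+U'$ on $\Theta'$, where $U'$ is the corresponding average of the supremum in (A5). □

**Lemma A4.** *Suppose Assumption 3 holds. Let $\mathcal K_r$ be the set of kernels of $\{\theta\in\Theta_N:d(\theta)\le r\}$. Suppose that, for some fixed $\beta\in[0,1/2]$,*
$$
\mathfrak R(\mathcal K_r)+N^{-1/2}\lesssim(pr^\beta/N)^{1/2}\quad\text{for all }r\ge a_N.
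$$
*Then $d^2(\hat\theta)+D_N^2(\hat\theta)+\mathcal E_N(\hat\theta)=O_P(r_N^2)$, where*
$$
r_N=(p/N)^{1/(4-\beta)}+\sqrt{q/N}+a_N.
$$

**Proof of Lemma A4.** Apply Lemma A3 to $\{d\le2^jr_N\}$. The resulting variable satisfies $EU_j\lesssim2^jr_N^2$. We have $L_N(\hat\theta)\le L_N(\theta^*)$. For $j$ larger than a constant, the event $2^{j-1}r_N<d(\hat\theta)\le2^jr_N$ therefore forces $U_j\gtrsim4^jr_N^2$. Its probability is $O(2^{-j})$. Summing over $j$ gives $d(\hat\theta)=O_P(r_N)$, and (A3) then bounds the other two terms. □

The next lemma shows that a spline covariance with a nearly correct total variance cannot use the full resolution of the basis.

**Lemma A5.** *Under Assumption 4, Assumption 3 holds with $a_N=c_1/p$ for a constant $c_1\ge1$. Moreover, if $\theta\in\Theta_N$, $r\ge1/p$ and $d(\theta)\le r$, then*
$$
R(K)\lesssim pr^\alpha. \tag{A6}
$$

**Proof of Lemma A5.** There is a linear operator $Q_p$ into $\mathcal S_p$ with
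$$
\|g-Q_pg\|_2\lesssim p^{-1}\|g'\|_2,\qquad \sup|g-Q_pg|\lesssim p^{-1/2}\|g'\|_2.
$$
For cosines, take the partial sum of the cosine series. For splines, take $\sum_jg(x_j)B_j$, where the B-splines $B_j$ sum to one and $x_j$ lies in the support of $B_j$. Put $m^*=Q_q\mu$, and let $K^*$ be the covariance of $Q_pX_1$. Then $\sup|m^*|\le b$ for large $N$, and $K^*$ is uniformly bounded. Also $|K^*(s,t)-C(s,t)|\lesssim\omega(s)+\omega(t)$, where $\omega^2=E(X_1-Q_pX_1)^2$. This proves the first assertion.

Every function in $\mathcal S_p$ has $O(p)$ monotone pieces, so $R(K)\lesssim p$. It remains to prove (A6) for splines of order $\kappa=2k$ and $r\le1$.

Let $h\asymp1/p$ be the knot spacing. Write $K(s,t)=\langle f(s),f(t)\rangle$, where $f=\Gamma^{1/2}\Psi_p$ has $\kappa-2$ continuous derivatives. By Assumption 2, $V(t)=C(t,t)+\sigma^2$ has a square-integrable derivative. The function $\bar V$ obtained by averaging $V$ over each knot interval thus satisfies $\|V-\bar V\|_2\lesssim h$.

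On each knot interval $I$, the function $w=|f|^2+v-\bar V$ is a polynomial of degree at most $2\kappa-2$. Put $w_I=\sup_I|w|$. By Markov's inequality for polynomials, $|w|\ge w_I/2$ on a subinterval of length $\gtrsim h$. Hence
$$
h\sum_I(w_I^2\wedge1)\lesssim\int(w^2\wedge1)\lesssim r^2. \tag{A7}
$$
Call $I$ *bad* if $w_I>1$, and let $\Omega$ be the union of the other intervals. There are $O(r^2/h)$ bad intervals. Since $h\lesssim r\le1$, the set $\Omega$ has $O(r/h)$ components.

On $\Omega$ we have $|f|\lesssim1$, and Markov's inequality gives $|f^{(j)}|\lesssim h^{-j}$. An integration by parts in $h^{j+l}\int_\Omega\langle f^{(j)},f^{(l)}\rangle$ therefore produces boundary terms of total size $O(r)$. Interior knots contribute nothing, provided that the boundary expression involves only derivatives of order at most $\kappa-2$. This holds in both uses below.

Since $f^{(\kappa)}=0$ between knots,
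$$
w^{(\kappa)}=\sum_{j=1}^{\kappa-1}\binom\kappa j\langle f^{(j)},f^{(\kappa-j)}\rangle.
$$
Integrate each term by parts until both orders equal $k$. As $\kappa$ is even, $\sum_{j=1}^{\kappa-1}(-1)^j\binom\kappa j=-2$. Therefore
$$
h^\kappa\int_\Omega w^{(\kappa)}=2(-1)^{k+1}h^{2k}\int_\Omega|f^{(k)}|^2+O(r). \tag{A8}
$$
By Markov's inequality and (A7), the left side has absolute value $\lesssim h\sum_{I\subset\Omega}w_I\lesssim r$.

Put $y_j=r+h^{2j}\int_\Omega|f^{(j)}|^2$. Then $y_0\lesssim1$, and $y_k\lesssim r$ by (A8). For $1\le j<k$, one integration by parts and the Cauchy–Schwarz inequality give $y_j^2\lesssim y_{j-1}y_{j+1}$. Thus $y_1/y_0\lesssim y_j/y_{j-1}$ for $1\le j\le k$. Multiplying these inequalities gives
$$
y_1\lesssim y_0^{1-1/k}y_k^{1/k}\lesssim r^{2\alpha}.
$$

Finally, $|g_K'|\le|Z_K'|$ and $E(Z_K')^2=|f'|^2$. Each bad interval contributes at most $2\kappa$ to $\mathrm{TV}(g_K)$. Hence
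$$
R(K)^2\lesssim\int_\Omega|f'|^2+(r^2/h)^2\lesssim p^2r^{2\alpha}.\qquad\square
$$

**Lemma A6.** *Let $\theta_N=(m,K,v)\in\Theta_N$ be a deterministic sequence with $d(\theta_N)\to0$. Then $\limsup v\le\sigma^2$. If also $R(K)d^2(\theta_N)\to0$, then $v\to\sigma^2$.*

Since this holds for every deterministic sequence, the corresponding statements in probability hold for random sequences.

**Proof of Lemma A6.** Choose integers $J\to\infty$ with $Jd^2(\theta_N)\to0$. Under the additional condition, we can also arrange that $R(K)/J\to0$. Pick one of $J$ equal subintervals at random, and draw $s,t$ independently and uniformly from it. The pair has uniform marginals and joint density at most $J$. By (6) and the continuity of $C$, the quantities
$$
K(s,t)-C(t,t),\qquad K(s,s)+v-C(t,t)-\sigma^2,\qquad K(t,t)+v-C(t,t)-\sigma^2
$$
tend to zero in probability. Thus
$$
0\le K(s,s)+K(t,t)-2K(s,t)=2(\sigma^2-v)+o_P(1), \tag{A9}
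$$
which proves the first claim.

For the second claim, averaging over $s$, $t$ and $Z_K$ gives
$$
E\{g_K(s)-g_K(t)\}^2\le2R(K)/J\to0.
$$
With probability tending to one, $K(s,s)$ and $K(t,t)$ are bounded by a fixed constant. For centered Gaussian pairs $(Z,Z')$ with bounded variances, $E\{\operatorname{erf}(Z/\sqrt2)-\operatorname{erf}(Z'/\sqrt2)\}^2\to0$ implies $E(Z-Z')^2\to0$. This follows from compactness of the set of covariance matrices and the strict monotonicity of erf. The middle expression in (A9) is therefore $o_P(1)$. □

The last lemma shows that a solution with $\hat\sigma^2>v_0$ cannot be too close to the truth.

**Lemma A7.** *Suppose Assumption 4 holds. Put $n=\lfloor p^{2/(2+\alpha)}\rfloor$. Let $\Lambda=1$ if $n\le N^{2/5}$, and $\Lambda=\log N$ otherwise. If $s_N(1+\Lambda\sqrt N/n)\to0$, then*
$$
P\big(\hat\sigma^2>v_0,\ D_N(\hat\theta)\le s_N\big)\to0.
$$

**Proof of Lemma A7.** Write $D=D_N(\hat\theta)$.

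*Step 1: an imitation of white noise.* Each of the first $n$ cosine basis functions is within uniform distance $O(n^{-1/2})$ of $\mathcal S_p$. For splines, this follows from the approximation bound $O(p^{-\kappa}\sup|g^{(\kappa)}|)$ [20, Chapter XII] and $(n/p)^\kappa\le n^{-1/2}$. Collect such approximants in a vector $\Phi(t)\in\mathbb R^n$, taking the cosines themselves when $\alpha=0$. Orthonormality of the cosines and the identity $2\cos^2x=1+\cos2x$ give
$$
|\Phi(t)|^2\lesssim n,\qquad \|x^\top\Phi\|_2\lesssim|x|,\qquad \int(|\Phi(t)|^2-n)^2dt\lesssim n. \tag{A10}
$$
Indeed, the approximation changes $x^\top\Phi$ by $O(|x|)$ and $|\Phi|^2$ by $O(\sqrt n)$. In particular, $\int\{\Phi(s)^\top\Phi(t)\}^2ds\lesssim n$ for every $t$.

Let $\Phi_i$ be the $T_i\times n$ matrix with rows $\Phi(t_{ij})^\top$, and put $\Delta_i=\Phi_i\Phi_i^\top-nI$. Then
$$
|\Delta_i|\lesssim n,\qquad E|\Delta_i|^2\lesssim n. \tag{A11}
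$$

*Step 2: first-order conditions.* The derivative of $\ell_i$ with respect to $\Sigma_i$ is
$$
A_i(\theta)=\Sigma_i^{-1}-\Sigma_i^{-1}(Y_i-m_i)(Y_i-m_i)^\top\Sigma_i^{-1}.
$$
Put $A_i^0=A_i(\theta_0)$ and $\hat A_i=A_i(\hat\theta)$. Then $E(A_i^0\mid\text{design})=0$. Since $\Sigma_i\succeq v_0I$ and $m$ is bounded, both $|A_i|$ and its Lipschitz constant in $(m_i,\Sigma_i)$ are $O(F_i)$. Hence $|\hat A_i-A_i^0|\lesssim F_i\delta_i(\hat\theta)$. For any matrices $M_i$, which may depend on all the data,
$$
\Big|\sum_i\langle\hat A_i-A_i^0,M_i\rangle\Big|\lesssim\sqrt N\,D\Big(\sum_iF_i|M_i|^2\Big)^{1/2}. \tag{A12}
$$

Adding a positive multiple of $\{x^\top\Phi(s)\}\{x^\top\Phi(t)\}$ to $\hat C$ is feasible for every $x$. Therefore
$$
G:=\sum_i\Phi_i^\top\hat A_i\Phi_i\succeq0.
$$
On the event $\hat\sigma^2>v_0$, the derivative in $v$ vanishes, so $\sum_i\operatorname{tr}\hat A_i=0$. The centered sum $\sum_i\langle A_i^0,\Delta_i\rangle$ has variance $O(Nn)$. On this event, (A11) and (A12) give
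$$
\operatorname{tr}G=\sum_i\langle\hat A_i,\Delta_i\rangle\le O_P(1)\big(\sqrt{Nn}+N\sqrt n\,D\big). \tag{A13}
$$

*Step 3: a test matrix.* Let $\zeta_i=(A_i^0)_{12}$ if $T_i\ge2$, and $\zeta_i=0$ otherwise. Put
$$
\xi_i=\operatorname{sign}\zeta_i-E(\operatorname{sign}\zeta_i\mid\text{design}),\qquad H_i=\xi_i\Phi(t_{i1})\Phi(t_{i2})^\top,\qquad H=\sum_iH_i.
$$
Each $H_i$ depends only on subject $i$. The constant $\gamma=E\xi_i\zeta_i=E|\zeta_i|$ is positive. To see this, let $T_i\ge2$ and $S=(\Sigma_i^0)^{-1}$. Then
$$
E(\zeta_i\varepsilon_{i1}\varepsilon_{i2}\mid\text{design})=-\sigma^4(S_{11}S_{22}+S_{12}^2)\ne0.
$$

We claim that
$$
\|H\|=O_P(\Lambda\sqrt{Nn}). \tag{A14}
$$
By (A10), the quantities $\|H_i\|$, $\|EH_iH_i^\top\|$ and $\|EH_i^\top H_i\|$ are all $O(n)$. Since $n=o(N)$, Lemma A1(e) proves (A14) with $\Lambda=\log N$.

For $n\le N^{2/5}$, put $w_i=\Phi(t_{i1})\otimes\Phi(t_{i2})$. Then $|w_i|^2\lesssim n^2$ and $\|Ew_iw_i^\top\|\lesssim1$. Lemma A1(e), applied to the centered matrices $w_iw_i^\top-Ew_iw_i^\top$, gives $\|\sum_iw_iw_i^\top\|=O_P(N)$. Given the design, the $\xi_i$ are independent, centered and bounded. For unit vectors $x,y$, Hoeffding's inequality shows that $x^\top Hy=\sum_i\xi_iw_i^\top(x\otimes y)$ is conditionally sub-Gaussian with variance factor $O(\|\sum_iw_iw_i^\top\|)$. A union bound over two $1/4$-nets of the sphere, each with at most $9^n$ points, proves (A14) with $\Lambda=1$.

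*Step 4: comparison.* Put $M_{il}=\Phi_iH_l\Phi_i^\top$, so that $\langle G,H\rangle=\sum_{i,l}\langle\hat A_i,M_{il}\rangle$. For $l=i$,
$$
\langle A_i^0,M_{ii}\rangle=\xi_i\big[(nI+\Delta_i)A_i^0(nI+\Delta_i)\big]_{12}=n^2\xi_i\zeta_i+O(nF_i|\Delta_i|),
$$
where the term is zero if $T_i=1$. By (A11) and the law of large numbers, these terms sum to $Nn^2\{\gamma+o_P(1)\}$.

For $l\ne i$, given subject $i$, the matrices $M_{il}$ are independent and centered. Their conditional second moments are $O(n^2)$, by (A10) and the independence of $t_{l1}$ and $t_{l2}$. Moreover, $\langle A_i^0,M_{il}\rangle$ is centered given either subject. Terms from different unordered pairs are thus uncorrelated. Consequently,
$$
\sum_{i\ne l}\langle A_i^0,M_{il}\rangle=O_P(Nn),\qquad E\sum_iF_i\Big|\sum_lM_{il}\Big|^2\lesssim N(n^4+Nn^2).
$$
Together with (A12), this gives
$$
\frac{\langle G,H\rangle}{Nn^2}\ge\gamma-o_P(1)-O_P(1)\,D\,(1+\sqrt N/n).
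$$
On the other hand, $G\succeq0$ implies $\langle G,H\rangle\le\|H\|\operatorname{tr}G$. Use (A13), (A14) and $\Lambda/n\to0$. On the event $\hat\sigma^2>v_0$, we obtain
$$
\gamma\le o_P(1)+O_P(1)\,D\,(1+\Lambda\sqrt N/n).
$$
Since $\gamma>0$ is fixed, the lemma follows. □

### Appendix A.2. Proofs

**Proof of Theorem 1.** By Lemma A2(a), Lemma A4 applies with $\beta=0$. □

**Proof of Theorem 2.** The first assertion follows from Theorem 1 and Lemma A5. Let $n$ and $\Lambda$ be as in Lemma A7, and put $\rho=n^3/N$. Then
$$
p\asymp n^{1+\alpha/2},\qquad \rho\asymp(p/p_*)^{6/(2+\alpha)}.
$$
For $r\ge1/p$, we have $pr^\alpha\ge1$. By Lemmas A5 and A2(b), Lemma A4 therefore applies with $\beta=\alpha$. Thus $d(\hat\theta)+D_N(\hat\theta)=O_P(r_N)$, where $r_N\to0$ and
$$
\sqrt n\,r_N\asymp\rho^{1/(4-\alpha)}+\sqrt{nq/N}+\sqrt n/p. \tag{A15}
$$
If $\rho=O(1)$, then $n=O(N^{1/3})$, $p=O(N^{5/12})$ and $q=O(\sqrt N)$. In that case the last two terms of (A15) tend to zero. Also, for each $M\ge1$, (A6) gives
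$$
d(\theta)\le Mn^{-1/2}\quad\Longrightarrow\quad R(K)\lesssim Mn. \tag{A16}
$$

*Part (i).* Here $\rho\to0$, so $d^2(\hat\theta)=o_P(1/n)$ by (A15). By (A16), $R(\hat C)=O_P(n)$. Lemma A6 gives $\hat\sigma^2\to\sigma^2$ in probability.

*Part (iii).* Here $\rho\to\infty$, and hence $q\lesssim p+\sqrt N\lesssim n^{3/2}$. Divide (A15) by $\sqrt\rho$ and use $1/(4-\alpha)\le2/7$. This gives
$$
r_N\sqrt N/n\lesssim\rho^{-3/14}+n^{-1/4}\to0.
$$
When $n>N^{2/5}$, the bound is at most a constant times a fixed negative power of $N$. Therefore $r_N(1+\Lambda\sqrt N/n)\to0$. Apply Lemma A7 with $s_N=M_Nr_N$, where $M_N\to\infty$ sufficiently slowly. Since $P(D_N(\hat\theta)>s_N)\to0$, we obtain $P(\hat\sigma^2>v_0)\to0$.

*Part (ii).* It suffices to show that $P(\hat\sigma^2>\sigma^2-\eta_N)\to0$ for every positive sequence $\eta_N\to0$. By passing to subsequences and using part (iii), we may assume that $\rho$ has a finite positive limit. Lemma A6 gives $(\hat\sigma^2-\sigma^2)_+=o_P(1)$. After enlarging $\eta_N$, we may therefore also assume that $P(\hat\sigma^2>\sigma^2+\eta_N)\to0$.

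Fix $M\ge1$ and put
$$
\Theta'=\{\theta\in\Theta_N:\ d(\theta)\le Mn^{-1/2},\ |v-\sigma^2|\le\eta_N\}.
$$
Uniformly on $\Theta'$, the kernel $K$ converges to $C$ in measure, both on the square and on the diagonal. By (A2), $W_K$ converges to $W_C$ in $L^1$ on both sets, again uniformly. By (A16), Lemma A2(c) applies with $P\asymp n$. It gives
$$
\mathfrak R(\mathcal K')=o(\sqrt{n/N})=o(1/n).
$$
The other terms in Lemma A3 are $Mn^{-1/2}\sqrt{q/N}$, $N^{-1/2}$ and $a_N^2$. All of them are $o(1/n)$. Hence
$$
D_N(\hat\theta)\,1\{\hat\theta\in\Theta'\}=o_P(n^{-1/2}).
$$
For large $N$, we have $\Lambda=1$, $\sqrt N/n\asymp\sqrt n$, and $v>v_0$ on $\Theta'$. Lemma A7, with a suitable $s_N=o(n^{-1/2})$, shows that $P(\hat\theta\in\Theta')\to0$. Consequently,
$$
\limsup_NP(\hat\sigma^2>\sigma^2-\eta_N)\le\limsup_NP\big(d(\hat\theta)>Mn^{-1/2}\big).
$$
By (A15), the right side tends to zero as $M\to\infty$. This proves (ii).

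If $p/p_*$ does not tend to zero, then (ii) applies along a subsequence, so $\hat\sigma^2$ is inconsistent. □

**Proof of Theorem 3.** By (3), the residual vector of subject $i$ under $\theta$ is $v\Sigma_i^{-1}(Y_i-m_i)$. Since $\Sigma_i\succeq v_0I$ and $m$ is bounded,
$$
\big|\Sigma_i^{-1}(Y_i-m_i)-(\Sigma_i^0)^{-1}(Y_i-\mu_i)\big|^2\lesssim F_i\delta_i^2(\theta).
$$
The expression in the theorem is therefore $\lesssim\hat\sigma^4D_N^2(\hat\theta)$. This is $o_P(1)$ by Lemma A4 with $\beta=0$ and Lemma A6. □

**Proof of Theorem 4.** With probability tending to one, the average defining $\tilde\sigma^2$ has order $\sqrt N$ terms. Given the design, they are independent and have bounded variances. Their means are $\sigma^2+O(N^{-1/2})$, because $E\{X_1(s)-X_1(t)\}^2\le|s-t|\,E\|X_1'\|_2^2$. Thus $\tilde\sigma^2\to\sigma^2$ in probability.

The parameter $(m^*,K^*,\tilde\sigma^2)$ is feasible, and $\ell_i$ is Lipschitz in $v\ge v_0$ with constant $O(F_i)$. Hence $L_N(\check\theta)\le L_N(\theta^*)+o_P(1)$. Apply Lemma A3 to $\Theta'=\Theta_N$, on which $d$ is bounded, and use Lemma A2(a). This gives $d^2(\check\theta)+\mathcal E_N(\check\theta)=o_P(1)$. Finally, the constraint and Lemma A6 give $\tilde\sigma^2\le\check\sigma^2\le\sigma^2+o_P(1)$. □
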